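\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\Bsf}{{\mathsf B}}
\newcommand{\Hsf}{{\mathsf H}}
\newcommand{\Ksf}{{\mathsf K}}
\newcommand{\Lsf}{{\mathsf L}}
\newcommand{\Msf}{{\mathsf M}}
\newcommand{\Nsf}{{\mathsf N}}
\newcommand{\Rsf}{{\mathsf R}}
\newcommand{\rsf}{{\mathsf r}}
\newcommand{\Ac}{{\mathcal A}}
\newcommand{\Bc}{{\mathcal B}}
\newcommand{\Cc}{{\mathcal C}}
\newcommand{\Hc}{{\mathcal H}}
\newcommand{\Sc}{{\mathcal S}}
\newcommand{\Tc}{{\mathcal T}}
\newcommand{\Uc}{{\mathcal U}}
\newcommand{\Xc}{{\mathcal X}}
\newcommand{\Yc}{{\mathcal Y}}
\newcommand{\dv}{{\mathbf d}}
\newcommand{\av}{{\mathbf a}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Rp}{\Rsf^{\star}_{p}}
\newcommand{\RLP}{\Rsf_{\mathrm{LP}}}

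\begin{document}

\title{Caching in General Relay Networks: Linear Delivery Cannot Always Leverage the Network Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cut-set arguments characterize coded caching over a shared link to within a constant factor. This paper asks whether the same holds when a server with $\Nsf$ files reaches users with caches of size $\Msf$ through a layer of relays with arbitrary topology. The answer is negative for {\it linear delivery}, where the server transmits linear combinations of the file symbols, while placement, relaying, decoding and file size are unrestricted.
The key idea is a converse in which each user runs the scheme on its own coded version of the library. For every prime $p$, it yields networks on which linear delivery in characteristic $p$ is asymptotically no better than ignoring the topology, although Shannon-type converses asymptotically give only the load of a single user.
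This determines the worst-case ratio between the optimal linear load in characteristic $p$ and the best Shannon-type converse, over networks whose users have equally many relays: it is $\Nsf$ without caches, and of order $\min\{\Nsf,\Nsf/\Msf\}$ for all $\Msf<\Nsf$.
A second converse holds in every finite field and for every topology with two relays per user. For fixed $\Msf$, it gives networks with $O(\Nsf^3)$ users on which linear delivery needs load $\Omega(\Nsf^{1/3})$ in every field, whereas Shannon-type converses give $O(\log \Nsf)$.
Whether nonlinear delivery can close these gaps is left open.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a cache-aided network, users store part of a library before their requests are known ({\it placement phase}), and the server later supplies what is missing ({\it delivery phase}).
Maddah-Ali and Niesen (MAN)~\cite{man} considered a server with $\Nsf$ files that broadcasts over one shared link to $\Ksf$ users, each able to store $\Msf$ files. By sending XORs that serve many users at once, their scheme keeps the load below $\Nsf/\Msf$ however large $\Ksf$ is. A cut-set argument shows that this is optimal to within a constant factor~\cite{man,mandec}, and the factor was later reduced to about two~\cite{yma}.

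When the server reaches the users through relays, the topology becomes a second resource. Suppose that each user is connected to $\rsf$ relays. Encoding the MAN broadcast with an MDS (Maximum Distance Separable) code divides the load by $\rsf$ on any topology. One expects much more when different users are connected to mostly different relays. The cut-set bound then allows a load close to $(1-\Msf/\Nsf)/\rsf$, which is what a single user needs. This paper asks whether a delivery scheme can realize what the cut-set bound promises.

\paragraph*{\textbf{Related Work}}
Most results concern {\it combination networks}, which have one user for each set of $\rsf$ relays~\cite{ji,zy,wanouter}.
Our starting point is the work of Wan, Ji, Piantanida and Tuninetti~\cite{source}, who designed a topology-aware delivery of the MAN messages. For $\Nsf\geq\Ksf$ and integer $t=\Ksf\Msf/\Nsf$, it is within a factor $1+t/\rsf$ of the cut-set bound for uncoded placement. They chose this symmetric topology because general relay networks are hard to analyze.
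For general topologies, MDS-coded and routing-based deliveries were proposed in~\cite{mital,bayat}. All these schemes have linear delivery, and the converses in~\cite{ji,zy,wanouter,source} rest on Shannon-type inequalities.
In~\cite{nma} it was shown that, among schemes with uncoded placement and delivery by multicast messages, MAN placement and message generation lose at most a factor $24$ on any memoryless network. That result leaves the load itself undetermined.

In index coding, polynomial gaps between linear codes and Shannon-type bounds are known~\cite{bkl}. There, the side information and the demands are chosen so as to create the gap. Here the caches are designed freely and every demand must be served, and we are not aware of an earlier unbounded gap.

Our proofs borrow several ideas. Tensor products in rank bounds go back to Haemers~\cite{haemers}, and the characteristic of the field plays a role as in~\cite{ls}. We restrict low-degree polynomials to affine subspaces as in~\cite{dvir}, and sample recovery sets as in~\cite{kt}. Lemma~\ref{lem:lp} is a truncated form of the predimension construction in~\cite{hrushovski}.

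\paragraph*{\textbf{Contributions and Paper Organization}}
Section~\ref{sec:model} defines the optimal load $\Rp$ with linear delivery in characteristic $p$, and the best Shannon-type converse $\RLP$. Section~\ref{sec:converse} proves the following.
\\
{\it Linear cuts:} Theorem~\ref{thm:cut} extends the cut-set bound, for linear delivery on any topology, from sets of users to linear codes on the users.
\\
{\it Order Optimality:} on networks defined by Reed--Solomon codes of characteristic $p$, Theorem~\ref{thm:rs} determines $\Rp$ to within an absolute constant for all parameters. As the code dimension grows, ignoring the topology becomes asymptotically optimal among these linear schemes.
\\
{\it Worst-case gap:} Theorem~\ref{thm:gap} determines the supremum of $\Rp/\RLP$ over networks whose users have equally many relays. It is of order $\min\{\Nsf,\Nsf/\Msf\}$. The extremal networks depend on $p$, and their number of relays per user grows with $\Nsf$.
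\\
{\it All fields:} Theorem~\ref{thm:all} lower bounds $\Rp$, for every $p$, on every topology with two relays per user. For fixed $\Msf$, one random network then has a gap $\Omega(\Nsf^{1/3}/\log\Nsf)$ in all finite fields at once.
\\
Section~\ref{sec:num} gives numerical values and open problems.

\section{System Model}
\label{sec:model}

\paragraph*{\textbf{Notation Convention}}
We write $[a:b]$ for $\{a,\ldots,b\}$ and $[n]$ for $[1:n]$. The field with $q$ elements is $\F_q$, and $p$ is a prime. All vector spaces are finite dimensional. For subspaces $A$ and $Y$, we put $\dim(A\bmod Y):=\dim A-\dim(A\cap Y)$. Subspaces are {\it independent} if their sum is direct.

\paragraph*{\textbf{System Model}}
A server holds independent uniform files $F_1,\ldots,F_{\Nsf}\in\F_p^{\Bsf}$, which form the library $F\in\F_p^{\Nsf\Bsf}$. It is connected to $\Hsf$ relays without caches. User $u\in[\Ksf]$ is connected to an arbitrary nonempty set $\Hc_u$ of relays, and $\Uc_h$ is the set of users of relay $h$. All links are noiseless and orthogonal.

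User $u$ caches an arbitrary function $Z_u$ of $F$ with at most $p^{\Msf\Bsf}$ values, and we put $\mu:=\Msf/\Nsf\in[0,1]$. Once the demand vector $\dv\in[\Nsf]^{\Ksf}$ is known to all nodes, the server sends relay $h$ a message $X_h^{\dv}$ of at most $\Rsf\Bsf$ symbols. The delivery is {\it linear} if
\begin{equation}
X_h^{\dv}=G_{h,\dv}F
\label{eq:linear}
\end{equation}
for matrices $G_{h,\dv}$ over $\F_p$. This includes delivery that is linear over any finite extension of $\F_p$. Without loss of generality, the relays forward what they receive. User $u$ estimates $F_{d_u}$ by an arbitrary function of $Z_u$ and $(X_h^{\dv}:h\in\Hc_u)$.

The max-link load $\Rsf$ is achievable if, for every $\epsilon>0$, some scheme with some $\Bsf$ has error probability at most $\epsilon$ for all users and demands. Let $\Rp$ be the infimum of the loads achievable with linear delivery.

\paragraph*{\textbf{Benchmarks}}
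Let $\Lsf_p(S)$ be the value of $\Rp$ for the shared link, that is, for one relay with $S$ users. Let $\Lsf_p(\infty):=\lim_{S}\Lsf_p(S)$. The decentralized MAN scheme achieves $(1-\mu)\min\{(1-(1-\mu)^S)/\mu,\Nsf\}$, and this is at most $12$ times the optimum over all schemes~\cite{mandec}. Since $1-(1-\mu)^S\geq(1-1/e)\min\{\mu S,1\}$, we have
\begin{equation}
\tfrac{1}{19}\,\Lambda\leq\Lsf_p(S)\leq\Lambda,\qquad \Lambda=(1-\mu)\min\{S,\Nsf,1/\mu\}.
\label{eq:shared}
\end{equation}

The best Shannon-type converse is the linear programming bound $\RLP$~\cite{yeung}. Consider the ground set of all symbols $F_n$, $Z_u$ and $X_h^{\dv}$. Then $\RLP$ is the least $\Rsf$ for which some nondecreasing submodular function $f$ on this set satisfies the following.
\begin{itemize}
\item Every set of $j\geq0$ files has value $j$, and the ground set has value $\Nsf$.
\item $f(Z_u)\leq\Msf$ and $f(X_h^{\dv})\leq\Rsf$.
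\item Adding $F_{d_u}$ to $\{Z_u\}\cup\{X_h^{\dv}:h\in\Hc_u\}$ does not change $f$.
\end{itemize}
If every user has exactly $\rsf$ relays, then
\begin{equation}
(1-\mu)/\rsf\leq\RLP\leq\Rp\leq\Lsf_p(\Ksf)/\rsf .
\label{eq:sandwich}
\end{equation}
The first inequality is the cut-set bound $\Msf+\Nsf\rsf\Rsf\geq\Nsf$ for one user. The last one is achieved by ignoring the topology: encode a shared-link broadcast with an $(\Hsf,\rsf)$ MDS code over an extension field, and send one coded symbol to each relay~\cite{ji}.

\section{Novel Converse Bounds}
\label{sec:converse}

\subsection{High Level Description of the Proposed Bound}

The cut-set bound selects $S$ users and broadcasts the messages of all their relays on a shared link. It is weak when small sets of users share few relays.

We instead select very many users and give each one its own library. These libraries are linear combinations of $\rho$ independent ones. A set of $\rho$ users whose combinations are independent acts as one {\it virtual user}. By~\eqref{eq:linear}, the messages of a relay satisfy the same linear relations as the libraries of its users. Only a basis of them has to be broadcast. We first show this on a small network.

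\subsection{Example~1}
\label{sub:ex1}

Let $p=2$, and take the combination network with
\begin{align*}
&\Uc_1=\{1,2,3\},\quad \Uc_2=\{1,4,5\},\\
&\Uc_3=\{2,4,6\},\quad \Uc_4=\{3,5,6\}.
\end{align*}
Let $\Phi_1,\Phi_2,\Phi_3$ be independent libraries. Users $1,4,6$ run a given linear scheme on $\Phi_1,\Phi_2,\Phi_3$, respectively. Users $2,3,5$ run it on $\Phi_2+\Phi_3$, $\Phi_1+\Phi_2+\Phi_3$ and $\Phi_1+\Phi_2$, respectively.

The sets $\{1,4,6\}$ and $\{2,3,5\}$ are two virtual users. If all members of one set ask for file $n$, together they obtain file $n$ of all three libraries. At each relay the three libraries in use sum to zero, so two messages suffice. The broadcast has $8\Rsf\Bsf$ symbols and the virtual files have $3\Bsf$ symbols. Hence $\Rsf\geq\frac38\Lsf_2(2)$. An ordinary cut with two users contains at least three relays and gives only $\frac13\Lsf_2(2)$.

\subsection{Detailed Description of the Proposed Bound}

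Let $q$ be a power of $p$. A {\it linear cut of order $S$} consists of disjoint sets of users $\Bc_1,\ldots,\Bc_S$, each of size $\rho\geq1$, and a vector $\av_u\in\F_q^{\rho}$ for each of these users. The vectors of each $\Bc_s$ must form a basis. Let $\rho_h$ be the rank of the vectors of the users connected to relay $h$. The {\it width} of the cut is $w:=\sum_h\rho_h/\rho$. For $\rho=1$, it is the number of relays connected to the $S$ users.

\begin{thm}
\label{thm:cut}
If a network has a linear cut of order $S$ and width $w$ over a field of characteristic $p$, then $\Rp\geq\Lsf_p(S)/w$.
\end{thm}

\begin{IEEEproof}
Take a scheme with linear delivery, load $\Rsf$ and error probability $\epsilon$. Write $q=p^{\nu}$ and fix a basis of $\F_q$ over $\F_p$. Running the scheme on each of the $\nu$ coordinates gives a scheme for libraries in $\F_q^{\Nsf\Bsf}$, with the same matrices $G_{h,\dv}$.

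We build a shared-link scheme. Its library is a uniform matrix $\Phi\in\F_q^{\Nsf\Bsf\times\rho}$, and file $n$ is the $n$-th block of $\Bsf$ rows. Each $\Phi\av_u$ is uniform on $\F_q^{\Nsf\Bsf}$. Virtual user $s$ caches $Z_u(\Phi\av_u)$ for all $u\in\Bc_s$, which occupies $\Msf$ files.

Given the virtual demands, let all users in $\Bc_s$ demand what virtual user $s$ demands. Complete this to a vector $\dv$ arbitrarily. For each relay $h$, broadcast $G_{h,\dv}\Phi\mathbf b$ for the $\rho_h$ vectors $\mathbf b$ in a basis of the span of the $\av_u$ with $u\in\Uc_h$. This delivery is linear and has load at most $w\Rsf$.

For each $u\in\Bc_s$ and $h\in\Hc_u$, virtual user $s$ can compute $G_{h,\dv}\Phi\av_u$. It runs the decoder of $u$ and obtains the demanded block of $\Phi\av_u$. Since the $\av_u$ with $u\in\Bc_s$ form a basis, it recovers the demanded block of $\Phi$. The error probability is at most $\rho\nu\epsilon$, and $\rho\nu$ does not depend on the scheme.
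\end{IEEEproof}

\subsection{Optimality Results for the Proposed Bound}

Let $q$ be a power of $p$, let $2\leq m\leq\rsf\leq q$, and fix distinct $\lambda_1,\ldots,\lambda_{\rsf}\in\F_q$. In the $(q,m,\rsf)$ {\it Reed--Solomon network}, the users are the $\Ksf=q^m$ polynomials $u$ of degree less than $m$. The relays are the pairs in $[\rsf]\times\F_q$, and $u$ is connected to $(i,u(\lambda_i))$ for every $i\in[\rsf]$.

Two users share fewer than $m$ relays. Hence, for large $\rsf$, every ordinary cut with $S$ users has width close to $S\rsf$. The next lemma shows that linear cuts can have width close to $\rsf$.

\begin{lem}
\label{lem:rm}
For every $S\in[2:\Ksf]$, the Reed--Solomon network has a linear cut of order $S$ whose width satisfies
\[
w\leq 2e\,\rsf\,S^{1/m}\qquad\text{and}\qquad \rsf/w\geq1-4S/\sqrt m .
\]
\end{lem}

\begin{IEEEproof}
Identify each user with its coefficient vector in $\F_q^m$, so that each $\Uc_h$ is an affine hyperplane. Let $n_m(d)$ be the number of $\alpha\in[0:q-1]^m$ with $|\alpha|:=\sum_i\alpha_i\leq d$. Let $d\geq0$ be the largest integer with $\rho:=n_m(d)\leq\Ksf/S$. Let $\av_u\in\F_q^{\rho}$ list the values at $u$ of the monomials with these exponents.

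The monomials are independent functions, so the $\av_u$ span $\F_q^{\rho}$. The monomials also span the space of all polynomial functions of degree at most $d$, which is the Reed--Muller code. This space is invariant under translations. Its restriction to a hyperplane has dimension at most $n_{m-1}(d)$.

{\it Disjoint bases.} By Edmonds' theorem~\cite{edmonds}, a family of vectors of rank $\rho$ contains $S$ disjoint bases if, for every subfamily $\Xc$, at least $S(\rho-\operatorname{rank}\Xc)$ vectors lie outside $\Xc$. Translate the users of one basis by a uniform vector. The result is a basis, so it has at least $\rho-\operatorname{rank}\Xc$ members outside $\Xc$. On average it has $\rho(\Ksf-|\Xc|)/\Ksf$ such members. Since $\Ksf/\rho\geq S$, the condition holds. We obtain a linear cut with
\begin{equation}
w\leq\rsf q\,n_{m-1}(d)/n_m(d).
\label{eq:width}
\end{equation}

{\it First bound.} Let $\alpha$ be uniform among the $\rho$ exponents, and let $\omega_j:=\Pr[\alpha_m=j]$. For $j<q$ we have $\omega_j=n_{m-1}(d-j)/n_m(d)$, so $w\leq\rsf q\omega_0$.

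The numbers $n_{m-1}(\cdot)$ are the coefficients of $(1+z+\cdots+z^{q-1})^{m-1}/(1-z)$. They are log-concave, because convolution preserves log-concavity of sequences without internal zeros. Hence $\omega_0\omega_{i+j}\leq\omega_i\omega_j$. Summing over $i,j\geq0$ gives $\omega_0(1+\E\alpha_m)\leq1$.

As $\rho\leq\Ksf/2$, we have $d<m(q-1)/2$. The number of exponents with $|\alpha|=j$ is symmetric and log-concave in $j$, so it is nondecreasing on $[0:d]$. Thus $\E\alpha_m=\E|\alpha|/m\geq d/(2m)$, and $\omega_0\leq2m/(d+2m)$. By the maximality of $d$,
\[
\frac{q^m}{S}<\binom{d+1+m}{m}\leq\Big(\frac{e(d+2m)}{m}\Big)^m .
\]
Therefore $q\omega_0\leq2eS^{1/m}$.

{\it Second bound.} Let $P_m:=n_m/q^m$. This is the distribution function of a sum of $m$ independent uniform variables on $[0:q-1]$. We have $P_{m-1}(d)\leq P_m(d+q-1)$, and $P_m(d+q-1)>1/S$ by the maximality of $d$.

Each variable has variance $\varsigma^2\geq(q-1)^2/12$, so its third absolute central moment is at most $\sqrt3\,\varsigma^3$. The Berry--Esseen inequality holds with constant $1/2$ for identically distributed variables~\cite{be}. It shows that $P_m$ is uniformly within $m^{-1/2}$ of the Gaussian distribution function with the same mean and variance. That Gaussian gives mass at most $\sqrt{12/(2\pi m)}$ to an interval of length $q-1$. Hence $P_m(d+q-1)-P_m(d)\leq4/\sqrt m$. By~\eqref{eq:width},
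\[
\frac{\rsf}{w}\geq\frac{P_m(d)}{P_m(d+q-1)}\geq1-\frac{4S}{\sqrt m}.
\]
\end{IEEEproof}

To match this bound, we use the MAN code between relays. As in~\cite{slfr}, it is applied to linear functions. Consider data made of many blocks of equal length $n$. A {\it request of size $\delta$} is a linear map with at most $\delta n$ outputs, applied to every block. Blocks may be merged into longer ones, so a request can be divided into any number of equal parts.

\begin{lem}
\label{lem:split}
Let $\Xc,\Yc$ be finite sets, let $D_{x,y}$ be a request of size $\delta$ for each $(x,y)\in\Xc\times\Yc$, and let $\gamma>0$ be rational. On longer blocks, there are requests $C_x$ of size $\gamma$ and $C'_y$ of size $\delta/\gamma$ such that $C_x$ and $C'_y$ together determine $D_{x,y}$.
\end{lem}

\begin{IEEEproof}
If $\gamma\geq1$, let $C_x$ be all the data. Otherwise divide the blocks into groups $W_{\Tc}$, $\Tc\subseteq\Xc$, in the proportions $\gamma^{|\Tc|}(1-\gamma)^{|\Xc|-|\Tc|}$. Put
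\[
C_x=(W_{\Tc}:x\in\Tc),\quad
C'_y=\Big(\sum_{x\in\Tc}D_{x,y}W_{\Tc\setminus\{x\}}:\Tc\neq\emptyset\Big).
\]
Their sizes are $\gamma$ and at most $\delta(1-\gamma)/\gamma$. In a sum with $x\in\Tc$, all terms but the one indexed by $x$ are known from $C_x$. So $D_{x,y}$ is obtained on every group that is missing from $C_x$.
\end{IEEEproof}

\begin{thm}
\label{thm:rs}
Consider a $(q,m,\rsf)$ Reed--Solomon network, where $q$ is a power of $p$, with any $\Nsf$ and $\Msf\in[0,\Nsf]$.

(a) With $\kappa:=\min\{\Ksf,\Nsf,\Nsf/\Msf\}$,
\[
\frac{1-\mu}{150\,\rsf}\,\kappa^{1-1/m}\leq\Rp\leq\frac{33(1-\mu)}{\rsf}\,\kappa^{1-1/m}.
\]

(b) For every integer $S\geq2$ with $4S<\sqrt m$,
\[
(1-4S/\sqrt m)\,\Lsf_p(S)\leq\rsf\,\Rp\leq\Lsf_p(\Ksf).
\]
In particular, for fixed $\Nsf$ and $\Msf$, we have $\rsf\Rp\to\Lsf_p(\infty)$ as $m\to\infty$, uniformly in $q$ and $\rsf$.
\end{thm}

\begin{IEEEproof}
Part (b) follows from Theorem~\ref{thm:cut}, Lemma~\ref{lem:rm} and~\eqref{eq:sandwich}. For the lower bound in (a), take $S=\max\{2,\lceil\kappa\rceil\}\leq2\kappa$. Use~\eqref{eq:shared}, $w\leq2\sqrt2\,e\,\rsf\kappa^{1/m}$ and $19\cdot2\sqrt2\,e<150$.

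For the upper bound we may assume, by continuity, that $\mu<1$ is rational. If $\kappa=\Nsf$, all users cache the same fraction $\mu$ of every file, and the data are the remaining parts. Otherwise, the subfile cached exactly by the users in $\Tc$ is a fraction $\mu^{|\Tc|}(1-\mu)^{\Ksf-|\Tc|}$ of its file, and the data are the MAN multicast messages~\cite{mandec}. In both cases, after padding, the data have length $(1-\mu)\kappa\Bsf$ and each user needs $(1-\mu)\Bsf$ of these symbols. This is a request of size $1/\kappa$.

Call a set of $j$ relays with distinct first coordinates a {\it $j$-set}. A request of a $j$-set is to be determined by the messages of its relays. Each user is connected to $\binom{\rsf}{m}$ of the $m$-sets, and each $m$-set belongs to exactly one user. Divide each user's request equally among its $m$-sets. Since $m!\binom{\rsf}{m}\geq(\rsf/e)^m$, there is a rational $\theta\leq e\kappa^{-1/m}/\rsf$ such that these requests have size at most $16\,m!\,\theta^m$.

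We remove the requests of the $j$-sets for $j=m,m-1,\ldots,2$ in turn, and keep the total size at each $j$-set at most $16\,j!\,\theta^j$. Let $i=\lfloor j/2\rfloor$ and $i'=\lceil j/2\rceil$. Divide the request of each $j$-set equally among its $\binom ji$ ordered partitions into an $i$-set $x$ and an $i'$-set $y$. Each part has size at most $16\,i!\,i'!\,\theta^j$. Apply Lemma~\ref{lem:split} with $\gamma=4\,i!\,\theta^i$. It replaces all these parts by one request of size $4\,i!\,\theta^i$ at each $i$-set and one of size $4\,i'!\,\theta^{i'}$ at each $i'$-set.

An $i$-set receives at most four such requests: one from $j=2i-1$, two from $j=2i$ and one from $j=2i+1$. The size bound is therefore maintained. A single relay receives at most three, of total size $12\theta$, and the server sends them to it. The load is at most $12\theta(1-\mu)\kappa$, and $12e<33$.
\end{IEEEproof}

We next show that Shannon-type converses only see how small sets of users expand.

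\begin{lem}
\label{lem:lp}
Let $\eta>0$ and let $\Sigma>2\Nsf/\eta$ be an integer. Suppose that every set of $j\leq\Sigma$ users is connected to at least $j/R_0$ relays. Then $\RLP\leq(1+\eta)(1-\mu)R_0$.
\end{lem}

\begin{IEEEproof}
Let $\Ac$ be a set of $t$ files and $x$ messages $X_h^{\dv}$. Let $z$ count the pairs $(u,\dv)$ such that $\Ac$ contains $F_{d_u}$ and all $X_h^{\dv}$ with $h\in\Hc_u$. The count $z$ is supermodular in $\Ac$, so
\[
\psi(\Ac):=t+(1+\eta)R_0x-z
\]
is submodular. Suppose that $\eta R_0x\leq2\Nsf$. Then $x<\Sigma/R_0$, so fewer than $\Sigma$ users are counted for each $\dv$. The hypothesis gives $z\leq R_0x$, that is,
\begin{equation}
\psi(\Ac)\geq t+\eta R_0x .
\label{eq:psi}
\end{equation}
Call $\Ac$ {\it small} if $\eta R_0x\leq\Nsf$. Let $f(\Ac)$ be the minimum of $\Nsf$ and of $\psi(\Ac')$ over the small sets $\Ac'\supseteq\Ac$.

The function $f$ is nondecreasing. By~\eqref{eq:psi}, it gives the value $t$ to a set of $t$ files. A single message has value at most $(1+\eta)R_0$; if it is not small, this holds because $\Nsf<\eta R_0$. Adding $F_{d_u}$ to a set that contains all $X_h^{\dv}$, $h\in\Hc_u$, preserves smallness and does not increase $\psi$. So the decoding conditions hold without caches.

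To check submodularity, take $\Ac_1$ and $\Ac_2$. If one of them has value $\Nsf$, monotonicity suffices. Otherwise let $\Ac_1',\Ac_2'$ attain the two minima. Their intersection is small. Their union is either small or, by~\eqref{eq:psi}, has $\psi>\Nsf$. In both cases,
\begin{align*}
f(\Ac_1\cup\Ac_2)+f(\Ac_1\cap\Ac_2)
&\leq\psi(\Ac_1'\cup\Ac_2')+\psi(\Ac_1'\cap\Ac_2')\\
&\leq f(\Ac_1)+f(\Ac_2).
\end{align*}

Finally, extend $f$ by ignoring the caches. Let $f'$ equal $\Nsf$ on sets that contain a cache, and the number of files on all other sets. This is the entropy function of the scheme that caches everything and sends nothing. Then $(1-\mu)f+\mu f'$ is feasible for the claimed load.
\end{IEEEproof}

\begin{thm}
\label{thm:gap}
Fix a prime $p$, an integer $\Nsf$ and $\Msf\in[0,\Nsf)$. Over all networks whose users have equally many relays,
\[
\sup\frac{\Rp}{\RLP}=\frac{\Lsf_p(\infty)}{1-\Msf/\Nsf}.
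\]
This value is $\Nsf$ for $\Msf=0$. In general it lies between $\frac1{19}\min\{\Nsf,\Nsf/\Msf\}$ and $\min\{\Nsf,\Nsf/\Msf\}$.
\end{thm}

\begin{IEEEproof}
The upper bound is~\eqref{eq:sandwich}. For the lower bound, fix $\eta\in(0,1)$ and an integer $\Sigma>2\Nsf/\eta$. Take Reed--Solomon networks of characteristic $p$ with $\rsf\geq\Sigma m/\eta$. In a set of at most $\Sigma$ users, each user has at least $\rsf-\Sigma m\geq(1-\eta)\rsf$ relays that no other member uses. By Lemma~\ref{lem:lp},
\[
\rsf\,\RLP\leq(1-\mu)(1+\eta)/(1-\eta).
\]
Let $m\to\infty$, use Theorem~\ref{thm:rs}(b), and then let $\eta\to0$. The last two claims follow from~\eqref{eq:shared} and from $\Lsf_p(\infty)=\Nsf$ when $\Msf=0$.
\end{IEEEproof}

\begin{rem}
Networks of polynomial size come close to this gap. Fix $m$, take $\rsf=6\Nsf m$, and let $q$ be the least power of $p$ with $q\geq\rsf$. Then $\Ksf\leq(6pm\Nsf)^m$. Lemma~\ref{lem:lp} with $\eta=1$, $\Sigma=3\Nsf$ and $R_0=2/\rsf$, together with Theorem~\ref{thm:rs}(a), gives
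\[
\Rp/\RLP\geq\tfrac1{600}\min\{\Nsf,\Nsf/\Msf\}^{1-1/m}.
\]
\end{rem}

Theorem~\ref{thm:rs} does not exclude that a designer who knows the topology escapes by choosing another characteristic. We now derive a bound that holds in every field. The idea is to obtain the cut from the scheme itself.

\subsection{Example~2}

Take the network of Example~1, with $p$ odd and $\Msf=0$. Let users $\{1,6\}$, $\{2,5\}$ and $\{3,4\}$ demand $F_1$, $F_2$ and $F_3$, respectively. In the spirit of the interference elimination in~\cite{wanouter}, the server can send
\begin{align*}
X_1&=F_1+F_2+F_3, & X_2&=F_1-F_2-F_3,\\
X_3&=-F_1+F_2-F_3, & X_4&=-F_1-F_2+F_3,
\end{align*}
and each user adds its two messages. Now set $F_1=0$. Both relays of user~$1$ hold $F_2+F_3$ up to sign, and both relays of user~$6$ hold $F_2-F_3$ up to sign.

In general, once its demanded file is deleted, a user is left with interference that is common to its two relays. If the load is small, these vectors have small rank at every relay, as a linear cut requires. We use this cut against a second run of the scheme, with new demands, and repeat.

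\subsection{Detailed Description of the Bound for All Fields}

In this subsection every user has exactly two relays. Put
\[
g:=\max\{1,\lceil2\Msf\rceil\},\qquad k:=\lfloor\Nsf/g\rfloor .
\]
When $k\geq1$, it is of order $\min\{\Nsf,\Nsf/\Msf\}$.

\begin{thm}
\label{thm:all}
Consider any network with two relays per user. Suppose that $k\geq8$ and that $\Ksf\leq k^m$ for an integer $m\geq1$. Then, for every prime $p$,
\[
\Rp\geq2^{-18}\min\{\Ksf/\Hsf,\,k\}^{1/m}.
\]
\end{thm}

Fix an achievable load $\Rsf$. The proof has three steps.

\paragraph*{First step: removing the caches}
Form $k$ disjoint groups of $g$ files. Let $W_c$ be the space of linear forms in the symbols of group $c$. It has dimension $\ell:=g\Bsf$, and we put $W:=\bigoplus_{c\in[k]}W_c$.

\begin{lem}
\label{lem:nocache}
For some $\Bsf$ and for every coloring $c:[\Ksf]\to[k]$, there are subspaces $V_h\subseteq W$ of dimension at most $\Rsf\ell$ such that each $U_u:=W_{c(u)}\cap\sum_{h\in\Hc_u}V_h$ has dimension at least $\ell/3$.
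\end{lem}

\begin{IEEEproof}
Take a scheme with small error probability and $g$ demand vectors. In the $i$-th one, user $u$ demands the $i$-th file of group $c(u)$. Let $V_h$ be spanned by the forms sent to relay $h$ in these $g$ deliveries.

User $u$ decodes group $c(u)$ from these forms and its cache. By Fano's inequality, the entropy of the group given the forms alone is at most $\Msf\Bsf+\ell/6\leq2\ell/3$ symbols. This conditional entropy equals $\ell-\dim U_u$. Finally, project the $V_h$ onto $W$ by discarding the files outside the groups. This does not shrink any $U_u$.
\end{IEEEproof}

In particular, $\Rsf\geq1/6$. Now replace each relay by as few copies as possible that serve at most $D:=\lfloor k/8\rfloor$ of its users each. All copies receive the same message, so Lemma~\ref{lem:nocache} still holds. The new number of relays satisfies $\Hsf'\leq\Hsf+2\Ksf/D$. Since $D\geq k/16$,
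\begin{equation}
\Ksf/\Hsf'\geq\tfrac1{64}\min\{\Ksf/\Hsf,\,k\}.
\label{eq:copies}
\end{equation}
We work in this network until the end of the proof.

\paragraph*{Second step: from a scheme to a cut}
We need a more flexible form of linear cut. An {\it arrangement} is a family $(A_u)_{u\in[\Ksf]}$ of subspaces of a vector space over $\F_p$. Its {\it mass} is $\sum_u\dim A_u$, and its {\it volume} is $\sum_h\dim\sum_{u\in\Uc_h}A_u$. For a positive integer $\sigma$, it is {\it $\sigma$-spread} if
\[
\sum_u\dim(A_u\cap Y)\leq\sigma\dim Y\quad\text{for every subspace }Y.
\]
A union of $\sigma$ independent families is $\sigma$-spread.

Let $\Delta(\sigma)$ be the least $\Delta\geq1$ such that every $\sigma$-spread arrangement has mass at most $\Delta$ times its volume. This function is nondecreasing. Taking $Y=\sum_uA_u$ shows that $\Delta(\sigma)\leq\sigma$. The arrangement with $A_u=\F_p$ for all $u$ is $\Ksf$-spread. Hence
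\begin{equation}
\Delta(1)=1,\qquad\Delta(\Ksf)\geq\Ksf/\Hsf'.
\label{eq:ends}
\end{equation}

\begin{lem}
\label{lem:extract}
Let $\Omega=\bigoplus_{c\in[k]}\Omega_c$, let $E_h\subseteq\Omega$ be subspaces, and let $c$ be a coloring of the users. Let $(T_u)$ be a $\sigma$-spread arrangement with
\[
T_u\subseteq\Omega_{c(u)}\cap\sum_{h\in\Hc_u}E_h .
\]
Suppose that users with $T_u\neq0$ that share a relay have distinct colors. Then $\sum_u\dim T_u\leq288\,\Delta(\sigma)\sum_h\dim E_h$.
\end{lem}

\begin{IEEEproof}
Ignore the users with $T_u=0$. Put $\Delta=\Delta(\sigma)$ and $\tau=\lceil8\Delta\rceil\leq9\Delta$.

{\it States.} A state consists of a set $\Cc$ of deleted colors, a subspace $Y\subseteq\Omega$, and subspaces $E_h$ of
\[
Q:=\Omega\Big/\Big(Y+\sum_{c\in\Cc}\Omega_c\Big).
\]
A user is {\it live} if its color is not deleted. For a live user, let $T'_u$ consist of the vectors of $T_u$ whose image in $Q$ lies in $\sum_{h\in\Hc_u}E_h$. Put
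\[
n=\sum_{u\text{ live}}\dim T'_u,\qquad v=\sum_h\dim E_h,\qquad y=\dim Y .
\]
The initial state has $\Cc=\emptyset$, $Y=0$ and the given $E_h$. We must show that its values satisfy $n_0\leq288\Delta v_0$.

In any state, add lifts of all the $E_h$ to $Y$, and project the result onto $\bigoplus_{c\notin\Cc}\Omega_c$. This gives a subspace of dimension at most $y+v$ that contains every $T'_u$. Since $(T_u)$ is $\sigma$-spread,
\begin{equation}
n-\sigma y\leq\sigma v .
\label{eq:state}
\end{equation}

{\it A random transition.} Fix $\beta\in(0,1)$. For each live user, choose linear maps $\xi_{u,h}:T'_u\to E_h$, $h\in\Hc_u$, whose sum is the quotient map to $Q$. Let $I_{u,h}$ be the image of $\xi_{u,h}$.

Independently, give each undeleted color a label. Each label in $[\tau]$ has probability $\beta/\tau$, and with probability $1-\beta$ there is no label. Users inherit the labels of their colors. Let $\bar Q$ be the quotient of $Q$ by the spaces $\Omega_c$ of the labeled colors. For a labeled user, the two maps $\xi_{u,h}$ sum to zero in $\bar Q$. So its two spaces $I_{u,h}$ have the same image $A_u\subseteq\bar Q$. Put $A_u=0$ for all other users.

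Choose $\bar Y\subseteq\bar Q$ to maximize $\sum_u\dim(A_u\cap\bar Y)-\sigma\dim\bar Y$. Comparison with the zero subspace gives $\sigma\dim\bar Y\leq\sum_u\dim A_u$, so
\begin{equation}
\sigma\,\E\dim\bar Y\leq\beta n .
\label{eq:ycost}
\end{equation}
Comparison with the subspaces containing $\bar Y$ shows that the images $A'_u$ of the $A_u$ in $Q':=\bar Q/\bar Y$ are $\sigma$-spread. Their volume is at most $v$, because $A'_u$ lies in the image of $E_h$ for both $h\in\Hc_u$. Hence
\begin{equation}
\sum_u\dim A'_u\leq\Delta v .
\label{eq:mass}
\end{equation}

Finally, choose a label $l\in[\tau]$ uniformly. Let $\Sc_h$ be the set of users of relay $h$ with label $l$, and let $J_h:=\sum_{u\in\Sc_h}I_{u,h}$. In the new state, all labeled colors are deleted and $Y$ is enlarged by a lift of $\bar Y$. The new quotient is $Q'$, and the new $E_h$ is the image of $J_h$ in $Q'$. Denote the new values by $n',v',y'$.

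{\it Effect of a transition.} The new $E_h$ is $\sum_{u\in\Sc_h}A'_u$. Each user has two relays, so~\eqref{eq:mass} gives
\begin{equation}
\E v'\leq2\Delta v/\tau\leq v/4 .
\label{eq:vstep}
\end{equation}

Deleting the labeled users removes $\beta n$ from $n$ on average. An unlabeled live user keeps every vector of $T'_u$ that is mapped into $J_h$ by both maps $\xi_{u,h}$. It therefore loses at most $\sum_{h\in\Hc_u}\varepsilon_{u,h}$ dimensions, where
\[
\varepsilon_{u,h}:=\dim\Big(I_{u,h}\bmod\sum_{u'\in\Sc_h\setminus\{u\}}I_{u',h}\Big).
\]
Fix $h$. Its live users have distinct colors, so they belong to $\Sc_h$ independently, each with probability $\beta/\tau$. Hence $\varepsilon_{u,h}$ is independent of the event $u\in\Sc_h$. Moreover, $\sum_{u\in\Sc_h}\varepsilon_{u,h}\leq\dim J_h\leq\dim E_h$ always holds for the old $E_h$. Taking expectations gives $\sum_u\E\varepsilon_{u,h}\leq(\tau/\beta)\dim E_h$. With~\eqref{eq:ycost} and $n\leq n_0$, we obtain
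\begin{equation}
\E[n'-\sigma y']\geq n-\sigma y-2\beta n_0-\tau v/\beta .
\label{eq:nstep}
\end{equation}

{\it Iteration.} Apply $j$ transitions with $\beta=2^{-i}/8$ for $i=0,\ldots,j-1$. By~\eqref{eq:vstep}, the mean of $v$ after $i$ transitions is at most $4^{-i}v_0$. Summing~\eqref{eq:nstep}, and using~\eqref{eq:state} in the last state, gives
\[
n_0/2-16\tau v_0\leq\sigma4^{-j}v_0 .
\]
Letting $j\to\infty$ yields $n_0\leq32\tau v_0\leq288\Delta v_0$.
\end{IEEEproof}

\paragraph*{Third step: running the scheme on a cut}

\begin{lem}
\label{lem:mult}
For every integer $\sigma\geq1$, $\Delta(k\sigma)\leq3456\,\Rsf\,\Delta(\sigma)$.
\end{lem}

\begin{IEEEproof}
Let $(A_u)$ be a $k\sigma$-spread arrangement in a space $A$, with mass $n$ and volume $v$. Give each user an independent uniform pair $(c(u),i(u))\in[k]\times[\sigma]$. The users with the same pair form a class.

Let $\Sc$ be one class, and put $Y=\sum_{u\in\Sc}A_u$. Each user belongs to $\Sc$ with probability $\gamma=1/(k\sigma)$, independently of $Y_u:=\sum_{u'\in\Sc\setminus\{u\}}A_{u'}$. Also $\dim Y\geq\sum_{u\in\Sc}\dim(A_u\bmod Y_u)$, and $Y_u\subseteq Y$. Since the arrangement is $k\sigma$-spread,
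\[
\E\dim Y\geq\gamma n-\gamma\,\E\sum_u\dim(A_u\cap Y)\geq\gamma n-\E\dim Y .
\]
Thus $\E\dim Y\geq\gamma n/2$. In each class, choose independent subspaces $A'_u\subseteq A_u$ with the same sum as the $A_u$. Over all classes, their expected mass is at least $n/2$.

Now set $A'_u=0$ whenever $u$ shares a relay with another user of the same color. This happens with probability at most $2D/k\leq1/4$. Hence some outcome has $\sum_u\dim A'_u\geq n/4$. Apply Lemma~\ref{lem:nocache} to its coloring, and put
\[
\Omega_c=A\otimes W_c,\quad T_u=A'_u\otimes U_u,\quad E_h=\Big(\sum_{u\in\Uc_h}A_u\Big)\otimes V_h .
\]
The spaces $T_u$ with the same $i(u)$ are independent. Indeed, the $A'_u$ are independent within one class, and the $\Omega_c$ are independent. So $(T_u)$ is $\sigma$-spread, and the hypotheses of Lemma~\ref{lem:extract} hold. The mass of $(T_u)$ is at least $n\ell/12$, while $\sum_h\dim E_h\leq\Rsf\ell v$. Therefore $n\leq3456\,\Rsf\,\Delta(\sigma)\,v$. Since $3456\,\Rsf\geq1$, the lemma follows.
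\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:all}]
By~\eqref{eq:copies}, \eqref{eq:ends} and $m$ applications of Lemma~\ref{lem:mult},
\[
\tfrac1{64}\min\{\Ksf/\Hsf,k\}\leq\Delta(\Ksf)\leq\Delta(k^m)\leq(3456\,\Rsf)^m .
\]
The claim follows from $64\cdot3456<2^{18}$.
\end{IEEEproof}

\begin{cor}
\label{cor:random}
Fix $\Msf$. As $\Nsf\to\infty$, there are networks with two relays per user and $O(\Nsf^3)$ users such that
\[
\RLP=O(\log\Nsf)\qquad\text{and}\qquad\inf_p\Rp=\Omega(\Nsf^{1/3}).
\]
\end{cor}

\begin{IEEEproof}
Here $k=\Theta(\Nsf)$. Take $\Hsf=k^2$ relays, and attach a user to each pair of relays independently with probability $1/k$. With probability tending to one, $k^3/4\leq\Ksf\leq k^3$. Theorem~\ref{thm:all} with $m=3$ then gives the second claim.

Let $R_0=\lceil3\log_2k\rceil$. Suppose that some $j\leq3\Nsf$ users are connected to fewer than $j/R_0$ relays. Then some $x\leq3\Nsf/R_0$ relays contain both relays of at least $R_0x$ users. By the union bound, this has probability at most
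\[
\sum_{1\leq x\leq3\Nsf/R_0}\bigg[k^2\Big(\frac{ex}{2R_0k}\Big)^{R_0}\bigg]^x .
\]
For large $\Nsf$, the inner fraction is at most $1/2$. The sum is then at most $\sum_{x\geq1}k^{-x}$, which tends to zero. Lemma~\ref{lem:lp} with $\eta=1$ gives $\RLP\leq2R_0$.
\end{IEEEproof}

\section{Numerical Comparisons and Conclusions}
\label{sec:num}

Consider Reed--Solomon networks of characteristic $p$ with $\rsf=q\to\infty$, $\Msf=0$ and $\Nsf=1000$. Ignoring the topology gives $\rsf\Rsf=1000$, and Lemma~\ref{lem:lp} gives $\rsf\RLP\to1$ for every fixed $m$.

Take $S=\Nsf$ in~\eqref{eq:width}. If $m!<\Nsf$, then $d/q\to(m!/\Nsf)^{1/m}<1$ and $n_m(d)=\binom{d+m}{m}$. Theorem~\ref{thm:cut} gives $\liminf\rsf\Rp\geq\Nsf^{1-1/m}(m!)^{1/m}/m$. Table~\ref{tab:values} lists these values, rounded down. Its last column is the limit in Theorem~\ref{thm:rs}(b).

\begin{table}[h]
\centering
\caption{Lower bounds on $\rsf\Rp$ for $\Nsf=1000$ and $\Msf=0$.}
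\label{tab:values}
\begin{tabular}{lcccccc}
\toprule
$m$ & $2$ & $3$ & $4$ & $5$ & $6$ & $\infty$\\
\midrule
Shannon-type converses & $1$ & $1$ & $1$ & $1$ & $1$ & $1$\\
Linear cuts & $22$ & $60$ & $98$ & $130$ & $157$ & $1000$\\
\bottomrule
\end{tabular}
\end{table}

The usual route to order optimality pairs a linear scheme with a Shannon-type converse. By Corollary~\ref{cor:random}, this route cannot succeed for general relay networks, in any finite field and already with two relays per user. A constant-factor characterization needs nonlinear delivery or a converse that goes beyond Shannon-type inequalities.

Two questions remain open. The first is whether one network can have a gap of order $\min\{\Nsf,\Nsf/\Msf\}$ in all characteristics at once; we proved only the exponent $1/3$, for fixed $\Msf$. The second is whether our lower bounds hold for nonlinear delivery. By Lemma~\ref{lem:lp}, such an extension cannot be proved with the inequalities that define $\RLP$.

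\end{document}
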